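# How small a p-value can ignore moment selection? An exact answer for many moment inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies two-step tests of many moment inequalities at small significance levels. The first step, based on the Lasso, discards the inequalities whose t-statistic is below $-\kappa_n$. The second step proceeds at level $\alpha_n$ as if no selection had occurred. Let $\kappa_n\to\infty$ and $\Phi^{-1}(1-\alpha_n)/\kappa_n\to r$. We show that, for non-integer $r$, the worst-case ratio of true size to nominal level converges to the integer $\lceil r\rceil$. The result allows for arbitrary correlation and slackness, and requires no relation between $\kappa_n$ and the number of inequalities. It covers self-normalized and bootstrap critical values, and a regular simplex is least favorable. A simple correction of the level removes the distortion.

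## 1 Introduction

This paper concerns inference in models defined by many moment (in)equalities. Tests in these models gain power by first discarding inequalities that appear to be slack. Chernozhukov, Chetverikov and Kato (2019) account for mistakes in this first step by lowering the level of the second. Romano, Shaikh and Wolf (2014) and Bai, Santos and Shaikh (2022) do the same for a first step based on recentering.

Bugni, Caner, Kock and Lahiri (2016, hereafter BCKL) instead select inequalities with the Lasso and leave the level unchanged. Their first step amounts to comparing t-statistics with a threshold $-\kappa_n$ that does not depend on the significance level. The procedure therefore defines a p-value, which can be arbitrarily small. Its guarantee, however, is that size is at most $\alpha$ plus a remainder, and this is uninformative when $\alpha$ is smaller than the remainder. Small levels matter whenever many models or subpopulations are tested together. We ask how far into the tail the second step can ignore the first, and what happens beyond that point.

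We obtain three results. Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

First, we solve the problem in the Gaussian model, with the worst case taken over all dimensions, correlation matrices and null means. As $\kappa\to\infty$, the ratio of size to level becomes a staircase. It equals one for $z_\alpha/\kappa\in[0,1)$, two for $z_\alpha/\kappa\in(1,2)$, three for $z_\alpha/\kappa\in(2,3)$, and so on.

Second, we establish the same staircase for the self-normalized (SN), multiplier bootstrap (MB) and empirical bootstrap (EB) tests with i.i.d. data and exponentially many (in)equalities. For example, with the threshold $\sqrt{\ln n}$ of Andrews and Soares (2010) and level $n^{-b}$, the worst-case ratio tends to $\lceil\sqrt{2b}\rceil$ when $\sqrt{2b}$ is not an integer.

Third, testing at level $\alpha/(1+z_\alpha/\kappa)$ restores validity. In the Gaussian model this raises the critical value by at most $1/\kappa$.

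The closest work on small levels is Chernozhukov and Chetverikov (2026), who prove relative size validity for bootstrap maximum tests without moment selection. It is known that selection can double the size when two statistics are perfectly negatively correlated. See Ellis, Pecanka and Goeman (2020, Section 4.1), and Imbens and Manski (2004) for the related interval problem. Lei (2026) studies an analogous inflation question for the Benjamini–Hochberg procedure. To our knowledge, the higher steps of the staircase and the matching upper bound are new. The upper bound is the difficult part: when the number of inequalities is unrestricted, the first step can discard many binding inequalities, so arguments based on retaining all of them do not apply.

Our results have limitations. The upper bound is asymptotic, and we do not determine how fast the ratio diverges when $z_\alpha/\kappa\to\infty$. For non-normal data we impose stronger tail and growth conditions than BCKL, and we have not optimized them.

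Section 2 gives the setup. Section 3 treats the Gaussian model and Section 4 the feasible tests. Section 5 concludes. Proofs are in the appendix.

We write $\bar\Phi=1-\Phi$. The symbol $|\cdot|$ denotes Euclidean norm or cardinality, a maximum over the empty set is $-\infty$, and $c,C$ are positive constants that may change between occurrences.

## 2 Setup

We fix the parameter value under test and omit it from the notation. The data are $X_1,\dots,X_n\in\mathbb R^k$, with mean $\mu$. The null hypothesis is that $\mu_j\le0$ for $j\le p$ and $\mu_j=0$ for $j>p$. After appending the negative of each equality coordinate, the data have dimension $d=2k-p$ and the hypothesis is
$$H_0:\ \mu_j\le 0\quad\text{for all } j=1,\dots,d .$$
The distribution, the dimension and the level may depend on $n$. Our upper bounds hold along every sequence that satisfies the assumptions, and so they are uniform in the distribution and in the parameter value.

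### 2.1 Assumptions

Let $L=\ln(dn/\alpha_n)$.

**Assumption A.1.** The $X_i$ are i.i.d., with variances $\sigma_j^2\in(0,\infty)$ and correlation matrix $\Sigma$. We write $Z_{ij}=(X_{ij}-\mu_j)/\sigma_j$.

**Assumption A.2.** $\kappa_n\to\infty$, $0<\alpha_n\le\bar\alpha<1/2$, and $z_{\alpha_n}/\kappa_n\to r\in[0,\infty)$.

**Assumption A.3.** For a constant $K$, $E\exp(Z_{1j}^2/K^2)\le2$ for all $j$, and $L^{15}=o(n)$.

**Assumption A.4.** The $X_i$ are normal and $L^2\ln(2d)=o(n)$.

Assumptions A.3 and A.4 are alternatives. Neither restricts $\Sigma$ or the slackness of the inequalities, and neither relates $\kappa_n$ to $d$.

### 2.2 Test statistic and critical values

Let $\hat\mu_j$ and $\hat\sigma_j^2$ be the sample mean and variance, the latter with divisor $n$. Set $\hat t_j=\sqrt n\hat\mu_j/\hat\sigma_j$ and $T_n=\max_{j\le d}\hat t_j$. By BCKL (Lemma 3.2), the Lasso with penalty $\lambda_n$ retains
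$$\hat J=\{j\le p:\hat t_j\ge-\kappa_n\}\cup\{p+1,\dots,d\},\qquad \kappa_n=\tfrac32\sqrt n\,\lambda_n .$$

The test rejects when $T_n>c_n(\alpha)$, where $c_n(\alpha)=0$ if $\hat J$ is empty. Otherwise, the SN critical value is $z/\sqrt{1-z^2/n}$ with $z=z_{\alpha/|\hat J|}$. The bootstrap critical value is the conditional $(1-\alpha)$-quantile of $T_n^*(\hat J)$, where
$$T_n^*(J)=\max_{j\in J}\ n^{-1/2}\sum_{i=1}^n\xi^*_{ij}.$$
For MB, $\xi^*_{ij}=e_i(X_{ij}-\hat\mu_j)/\hat\sigma_j$ with i.i.d. standard normal $e_i$ independent of the data. For EB, the $\xi_i^*$ are drawn with replacement from the standardized observations.

## 3 The Lasso first step in the Gaussian model

In the Gaussian model we observe $Y-a$, where $Y\sim N(0,\Sigma)$ and $a\in[0,\infty)^d$ is the slackness. For $s\in\mathbb R^d$, define
$$T(s)=\max_js_j,\qquad J_\kappa(s)=\{j:s_j\ge-\kappa\},\qquad G(t,J)=P\Big(\max_{j\in J}Y_j\ge t\Big).$$
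The rejection region of the bootstrap test and its worst-case size are
$$\mathcal R(\alpha,\kappa)=\{s:T(s)>0,\ G(T(s),J_\kappa(s))\le\alpha\},\qquad \mathrm{Sz}(\alpha,\kappa)=\sup_{d,\Sigma,a}P\big(Y-a\in\mathcal R(\alpha,\kappa)\big).$$
We begin with the lower bound.

**Lemma 3.1.** *Let $d=m\ge2$ and $\Sigma_{jl}=-1/(m-1)$ for $j\ne l$. If $z_\alpha\ge(m-1)\kappa>0$, then*
$$P\big(\exists j:\ Y_j>z_\alpha\text{ and }Y_l<-\kappa\ \forall l\ne j\big)\ \ge\ m\alpha\Big[1-(m-1)\bar\Phi\Big(\frac{z_\alpha}{m-1}-\kappa\Big)\Big].$$

On this event only one inequality is retained, and the test rejects. Each of the $m$ inequalities thus spends the whole level $\alpha$, because its apparent violation removes the other $m-1$. Our main result is that no configuration, however large, does worse.

**Theorem 3.1 (Staircase).** *Let $\kappa_n\to\infty$, let $\alpha_n\in(0,1/2]$, and let $m$ be a positive integer. If $\limsup z_{\alpha_n}/\kappa_n<m$, then*
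$$\limsup_{n\to\infty}\ \mathrm{Sz}(\alpha_n,\kappa_n)/\alpha_n\le m .$$
*Consequently, if $z_{\alpha_n}/\kappa_n\to r\in(0,\infty)$ and $r$ is not an integer, then*
$$\mathrm{Sz}(\alpha_n,\kappa_n)/\alpha_n\to\lceil r\rceil .$$

At $r=0$ the limit is one. At a positive integer $r$, the upper bound $r+1$ is attained when $z_{\alpha_n}-r\kappa_n\to\infty$, by Lemma 3.1. Hence $\lfloor r\rfloor+1$ is the best bound that depends only on $r$.

The proof has three parts. We first show that, upon rejection, the maximizing inequality belongs to one of a few non-random sets, each of which rarely produces so large a value. We then use rotation invariance to attach a unit vector to most points of the rejection region. Finally, we show that a size above $m\alpha$ would produce $m+1$ such vectors with pairwise inner products below $-1/m$, which is impossible.

## 4 Inference methods at small significance levels

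### 4.1 Self-normalization and bootstrap

The next result transfers the staircase to the feasible tests.

**Theorem 4.1.** *Assume A.1, A.2 and $H_0$. Assume also either A.3, with the SN, MB or EB critical value, or A.4, with the SN critical value.*

*Part 1:* $\displaystyle\limsup_{n\to\infty}P(T_n>c_n(\alpha_n))/\alpha_n\le\lfloor r\rfloor+1$.

*Part 2: Let the data be normal with $\mu=0$, $p=k=m=\max\{1,\lceil r\rceil\}$, and off-diagonal correlations $-1/(m-1)$. Then*
$$\liminf_{n\to\infty}P(T_n>c_n(\alpha_n))/\alpha_n\ge m .$$

The penalty proposed by BCKL corresponds to
$$\kappa_n=(2+3\varepsilon/2)\big(M_{n,2+\delta}^2\,n^{-\delta/(2+\delta)}-n^{-1}\big)^{-1/2},$$
where $\varepsilon>0$, $\delta\in(0,1]$, and $M_{n,2+\delta}$ is the largest $L^{2+\delta}$ norm of the $Z_{1j}$. For normal data, $\kappa_n^2$ has order $n^{\delta/(2+\delta)}\le n^{1/3}$, and their rate condition gives $\ln d=o(\kappa_n^2)$. Our Assumption A.4 then follows from A.2. Theorem 4.1 therefore gives the entire staircase for their SN test with normal data, under their own penalty and rate condition.

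The first jump is exact in the Gaussian model: for $m=2$, the event in Lemma 3.1 has probability $2\alpha$ whenever $\alpha\le\bar\Phi(\kappa)$. The following table locates this jump for three thresholds at $n=400$.

| Threshold | $\kappa_n$ | $\bar\Phi(\kappa_n)$ |
|---|---|---|
| $\sqrt{2\ln\ln n}$ (Hansen, 2005) | 1.89 | 0.029 |
| $\sqrt{\ln n}$ (Andrews and Soares, 2010) | 2.45 | 0.007 |
| BCKL, normal data, $\delta=1$, $\varepsilon=2/3$ | 7.02 | about $10^{-12}$ |

### 4.2 A corrected level

The distortion can be removed without changing the first step.

**Theorem 4.2.** *Let $\alpha_n^*=\alpha_n/(1+z_{\alpha_n}/\kappa_n)$. Under the assumptions of Theorem 4.1,*
$$\limsup_{n\to\infty}P(T_n>c_n(\alpha_n^*))/\alpha_n\le1 .$$
*In the Gaussian model, replacing $\alpha_n$ by $\alpha_n^*$ raises the critical value of every retained set by at most $1/\kappa_n$.*

## 5 Conclusions

A second step can ignore a Lasso first step, in the sense of relative error, while $z_\alpha/\kappa$ stays below one. Each further unit of this ratio adds one copy of $\alpha$ to the asymptotic worst-case size. The worst case already occurs with $\lceil z_\alpha/\kappa\rceil$ inequalities, and adding more does not make it worse. Dividing the level by $1+z_\alpha/\kappa$ removes the distortion at a vanishing cost in the critical value.

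## A Appendix

We drop the subscript $n$ from $\alpha_n$ and $\kappa_n$, write $z=z_\alpha$, and take $n$ large. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$.

### A.1 Auxiliary results

We use four known facts.

**(F1)** By Gaussian isoperimetry (Borell, 1975), if $h$ is 1-Lipschitz and $\gamma(h\ge t)\le\bar\Phi(\zeta)$, then $\gamma(h\ge t+u)\le\bar\Phi(\zeta+u)$ for $u\ge0$. Likewise, each one-sided deviation of $h$ from its median by $u>0$ has measure at most $\bar\Phi(u)$.

**(F2)** For $\zeta,u\ge0$, we have $\bar\Phi(\zeta+u)\le e^{-\zeta u-u^2/2}\bar\Phi(\zeta)$ and $\int_\zeta^\infty\bar\Phi\le\bar\Phi(\zeta)$.

**(F3)** If the law of $\xi$ has a log-concave density with respect to $\gamma$, then $Ef(\xi-E\xi)\le\int f\,d\gamma$ for every convex $f$ (Hargé, 2004). The same bound holds for $Ef(\Lambda(\xi-E\xi))$ if $0\preceq\Lambda\preceq I$, because Jensen's inequality gives $\int f(\Lambda x)\,d\gamma\le\int f\,d\gamma$.

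**(F4)** For $u\ge0$, we have $G(t-u,J)\le e^{u(1+|t|)}G(t,J)$.

To see (F4), delete duplicate coordinates. As in Chernozhukov, Chetverikov and Kato (2015), the maximum has density
$$\Phi'(t)\sum_{j\in J}P\big(Y_l-\Sigma_{lj}Y_j\le(1-\Sigma_{lj})t\ \ \forall l\in J\big).$$
The sum is nondecreasing in $t$, and hence so is $G(t,J)/\bar\Phi(t)$. Finally, the normal hazard rate at any point below $t$ is at most $1+|t|$.

### A.2 Results for the Gaussian model

*Proof of Lemma 3.1.* The $m$ events indexed by $j$ are disjoint. Given $Y_j=t>z$, each other $Y_l$ is normal with mean $-t/(m-1)$ and variance at most one. It is at least $-\kappa$ with probability at most $\bar\Phi(z/(m-1)-\kappa)$. A union bound over $l$ completes the proof. ∎

Let $v_1,\dots,v_d$ be unit vectors in $\mathbb R^d$ with Gram matrix $\Sigma$, and let $s_j(x)=\langle v_j,x\rangle-a_j$. Under $\gamma$, $s(x)$ has the law of $Y-a$. In this subsection, $T(x)$ and $J_\kappa(x)$ stand for $T(s(x))$ and $J_\kappa(s(x))$. Let $j(x)$ be the smallest index attaining $T(x)$, and let $h_J(x)=\max_{j\in J}\langle v_j,x\rangle$. Thus $G(t,J)=\gamma(h_J\ge t)$.

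The first lemma replaces a random retained set by a non-random one. Its proof uses the stochastic localization of Eldan (2013), in the Bayesian form of El Alaoui and Montanari (2022).

**Lemma A.1.** *Let $t\ge0$, $\kappa\ge3$ and $\zeta+\kappa\ge3$. Let $D$ be closed and convex with $\gamma(D)>0$, and suppose that $G(t,J_\kappa(x))\le\bar\Phi(\zeta)$ for all $x\in D$. Let $x_0\in D$ be the mean of $\gamma(\cdot\mid D)$. Then, for a universal constant $C$,*
$$\gamma\{x\in D:\ T(x)\ge t-1,\ j(x)\notin J_\kappa(x_0)\}\le C\,\bar\Phi(\zeta+\kappa-3).$$

*Proof.* Let $W\sim\gamma(\cdot\mid D)$, $j=j(W)$, and $A=\{T(W)\ge t-1,\ j\notin J_\kappa(x_0)\}$. It suffices to bound $P(A)$.

**Step 1.** We construct a path in $D$ from $x_0$ to $W$. Let $B$ be an independent Brownian motion and let $O_\tau=\tau W+B_\tau$. Given $O_\tau$, the density of $W$ is proportional to
$$1_D(x)\exp\{\langle O_\tau,x\rangle-(1+\tau)|x|^2/2\}.$$
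Let $\hat W_\tau\in D$ be its mean and $V_\tau$ its covariance matrix. Conditionally on $O_\tau$, (F3) applies to the centered vector $\eta_\tau=\sqrt{1+\tau}\,(W-\hat W_\tau)$. In particular, $\Lambda_\tau=(1+\tau)V_\tau\preceq I$. We have $\hat W_0=x_0$, and $\hat W_\tau\to W$ in mean square.

Write $\hat W_\tau=g(\tau,O_\tau)$. Differentiation under the integral gives $\nabla g=V_\tau$ and $\partial_\tau g+\frac12\Delta g=-V_\tau g$. By Itô's formula,
$$d\hat W_\tau=V_\tau(W-\hat W_\tau)\,d\tau+V_\tau\,dB_\tau .$$

Fix a smooth nondecreasing $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\Psi(\tau)=E\big[1_A\,\varphi(s_j(\hat W_\tau)+\kappa)\big],\qquad A_\tau=A\cap\{-\kappa\le s_j(\hat W_\tau)\le-\kappa+1\}.$$
Then $\Psi(0)=0$ and $\Psi(\tau)\to P(A)$. Itô's formula, applied conditionally on $W$, gives for almost every $\tau$
$$\Psi'(\tau)\le C(1+\tau)^{-3/2}E\big[1_{A_\tau}\langle v_j,\Lambda_\tau\eta_\tau\rangle_+\big]+C(1+\tau)^{-2}P(A_\tau).\tag{A.1}$$

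**Step 2.** We bound the right side of (A.1). Let
$$\ell_\tau=(t+\kappa-2)\sqrt{1+\tau}\ge1,\qquad f=\big(h_{J_\kappa(\hat W_\tau)}-\ell_\tau+1\big)_+,\qquad e_\tau=\bar\Phi(\zeta+\ell_\tau-1-t).$$
The function $f$ is convex and is determined by $O_\tau$. Since $\hat W_\tau\in D$ and $\ell_\tau-1-t\ge\kappa-3$, (F1) and (F2) give $\int f\,d\gamma\le e_\tau$. By (F3), both $Ef(\eta_\tau)$ and $Ef(\Lambda_\tau\eta_\tau)$ are at most $e_\tau$.

On $A_\tau$ we have $j\in J_\kappa(\hat W_\tau)$ and $\langle v_j,W-\hat W_\tau\rangle\ge t+\kappa-2$. Hence, on $A_\tau$,
$$f(\eta_\tau)\ge1\qquad\text{and}\qquad\langle v_j,\Lambda_\tau\eta_\tau\rangle_+\le\ell_\tau-1+f(\Lambda_\tau\eta_\tau).$$
Therefore $P(A_\tau)\le e_\tau$, and the expectation in (A.1) is at most $\ell_\tau e_\tau$. Since $\ell_\tau'=\ell_\tau/(2+2\tau)$, we obtain $\Psi'(\tau)\le C\ell_\tau'e_\tau$. Integrating and using (F2),
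$$P(A)\le C\int_{\kappa-3}^\infty\bar\Phi(\zeta+u)\,du\le C\,\bar\Phi(\zeta+\kappa-3).\qquad∎$$

Let $R=\{x:s(x)\in\mathcal R(\alpha,\kappa)\}$.

**Lemma A.2.** *Suppose that $\kappa\to\infty$ and $0\le z\le m\kappa$ for a fixed $m$. Uniformly over $d$, $\Sigma$, $a$ and orthogonal matrices $Q$,*
$$\gamma\big\{x\in R:\ a_{j(x)}+\langle v_{j(x)},Qx-x\rangle>2\sqrt\kappa\big\}=o(\alpha).$$

*Proof.* Let $b=2z+\sqrt\kappa$. By (F2) and Mills' ratio,
$$\bar\Phi(b)\le e^{-\kappa/2}\bar\Phi(2z)\le Ce^{-\kappa/2}\alpha^2 .$$
By (F1), we may discard the points where $T$ differs from its median by more than $b$. On the rest of $R$, $\lceil T\rceil$ takes $O(\kappa)$ positive integer values. Fix one such value $t$. It suffices to bound the corresponding part of the set in the statement by $O(\alpha e^{-\kappa/2})$.

**Step 1.** We place most of $R\cap\{\lceil T\rceil=t\}$ in a convex set. Define
$$w(y,x)=\kappa+\max\{s_j(x):\langle v_j,y\rangle\ge t\}.$$
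For each $y$, the function $w(y,\cdot)$ is either convex and 1-Lipschitz, or identically $-\infty$. Moreover,
$$G(t,J_\kappa(x))=\gamma\{y:w(y,x)\ge0\},\qquad G(t,J_{\kappa/2}(x))=\gamma\{y:w(y,x)\ge\kappa/2\}.$$
Let $H$ be the set of $y$ for which the median of $w(y,\cdot)$ exceeds $b$, and let
$$e(x)=\gamma\{y\in H:w(y,x)<0\}+\int_{H^c}(w(y,x)-2b)_+\,d\gamma(y).$$
By (F1), (F2) and Fubini's theorem, $\int e\,d\gamma\le\bar\Phi(b)$. Thus $\gamma(e>\alpha/4)=O(\alpha e^{-\kappa/2})$.

It remains to consider $R_t=\{x\in R:\lceil T(x)\rceil=t,\ e(x)\le\alpha/4\}$, and we may assume $\gamma(R_t)>0$. For $x\in R_t$, we have $G(t,J_\kappa(x))\le\alpha$ because $t\ge T(x)$. It follows that $\gamma(H)\le5\alpha/4$ and
$$F(x):=\int_{H^c}w(y,x)_+\,d\gamma(y)\le2b\alpha+\alpha/4\le3b\alpha .$$
Hence $R_t$ lies in the closed convex set $D=\{F\le3b\alpha\}$.

**Step 2.** We apply Lemma A.1. For every $x\in D$, Markov's inequality gives
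$$G(t,J_{\kappa/2}(x))\le(5/4+6b/\kappa)\,\alpha\le(1.3+z/10)\,\alpha\le\bar\Phi(z-1).$$
The last inequality holds because $\bar\Phi(z-1)/\bar\Phi(z)$ is at least $1.68$ for $z\ge0$, and at least $e^{z-1/2}$ for $z\ge1$.

Now use Lemma A.1 with threshold $\kappa/2$ and $\zeta=z-1$. It yields a non-random set $I$ such that $G(t,I)\le\bar\Phi(z-1)$ and
$$\gamma\{x\in R_t:j(x)\notin I\}\le C\bar\Phi(z+\kappa/2-4)=O(\alpha e^{-\kappa/2}).$$

**Step 3.** By rotation invariance, (F1) and (F2),
$$\gamma\{x:h_I(Qx)\ge t+1+\sqrt\kappa\}\le\bar\Phi(z+\sqrt\kappa)\le\alpha e^{-\kappa/2}.$$
Every $x\in R_t$ outside these two exceptional sets satisfies $\langle v_{j(x)},Qx\rangle\le T(x)+2+\sqrt\kappa$. Since $T(x)=\langle v_{j(x)},x\rangle-a_{j(x)}$, the lemma follows. ∎

*Proof of Theorem 3.1.* Take any sequence of configurations $(d,\Sigma,a)$, and let $\pi=\gamma(R)$, which we may assume is positive. Fix $\rho$ with $\limsup z/\kappa<\rho<m$. Fix $\epsilon\in(0,1)$ such that $\rho(1/m+7\epsilon)<1$ and $2m\epsilon^2<1$.

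**Step 1.** We isolate a subspace of bounded dimension. The matrix
$$\Gamma=\pi^{-1}\int_Rv_{j(y)}v_{j(y)}'\,d\gamma(y)$$
has trace one. Let $\mathcal E$ be the span of its eigenvectors with eigenvalues above $\epsilon^4$, and let $\Pi$ be the projection on $\mathcal E$. Then $\dim\mathcal E\le\epsilon^{-4}$. Define
$$q(x)=\Big(\pi^{-1}\int_R\langle v_{j(y)},x-\Pi x\rangle^2\,d\gamma(y)\Big)^{1/2}.$$
The functions $|\Pi x|$ and $q(x)/\epsilon^2$ are 1-Lipschitz, with second moments at most $\epsilon^{-4}$. Since $\rho\kappa-z\to\infty$, (F1) and (F2) show that, outside a set of measure $o(\alpha)$,
$$|\Pi x|\le\rho\kappa\qquad\text{and}\qquad q(x)\le\epsilon^2\rho\kappa.\tag{A.2}$$

Choose an $\epsilon^2$-net, in operator norm, of the orthogonal group of $\mathcal E$. Its cardinality is bounded in terms of $\epsilon$. Extend its elements by the identity on $\mathcal E^\perp$. Let $R_1$ consist of the points of $R$ that satisfy (A.2) and avoid the exceptional set of Lemma A.2 for every element of the net. Then $\gamma(R\setminus R_1)=o(\alpha)$.

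**Step 2.** We attach a unit vector to each $x\in R_1$. The vectors
$$\xi(x)=\Pi x/(\rho\kappa),\qquad\omega(x)=\Pi v_{j(x)}$$
have norm at most one. For every orthogonal transformation $Q$ of $\mathcal E$,
$$a_{j(x)}+\rho\kappa\langle\omega,Q\xi-\xi\rangle\le2\sqrt\kappa+\epsilon^2\rho\kappa\le2\epsilon^2\rho\kappa .$$
Maximizing over $Q$ and using $a\ge0$ gives
$$a_{j(x)}\le2\epsilon^2\rho\kappa\qquad\text{and}\qquad|\omega||\xi|-\langle\omega,\xi\rangle\le2\epsilon^2.\tag{A.3}$$
Let $u(x)$ be the direction of the longer of $\xi$ and $\omega$, or a fixed unit vector if both vanish. The shorter vector $\nu$ satisfies $\big|\nu-|\nu|u\big|^2\le2(|\omega||\xi|-\langle\omega,\xi\rangle)$. Therefore
$$\big|\xi-|\xi|u\big|\le2\epsilon\qquad\text{and}\qquad\big|\omega-|\omega|u\big|\le2\epsilon.\tag{A.4}$$

**Step 3.** We show that, for each $x\in R_1$,
$$\gamma\{y\in R_1:\ T(y)\ge T(x),\ \langle u(x),u(y)\rangle\ge-1/m\}\le\alpha+\epsilon^2\pi.\tag{A.5}$$
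For $y$ in this set, (A.4) gives $\langle\omega(y),\xi(x)\rangle\ge-1/m-4\epsilon$. By (A.2) and Chebyshev's inequality, $|\langle v_{j(y)},x-\Pi x\rangle|\le\epsilon\rho\kappa$ except for a set of $y$ of measure at most $\epsilon^2\pi$. For the remaining $y$, (A.3) gives
$$s_{j(y)}(x)=\rho\kappa\langle\omega(y),\xi(x)\rangle+\langle v_{j(y)},x-\Pi x\rangle-a_{j(y)}\ge-\rho\kappa(1/m+7\epsilon)>-\kappa .$$
Thus $j(y)\in J_\kappa(x)$, and so $h_{J_\kappa(x)}(y)\ge T(y)\ge T(x)$. Such $y$ have measure at most $G(T(x),J_\kappa(x))\le\alpha$, which proves (A.5).

**Step 4.** We conclude with a greedy covering. If $R_i$ is nonempty, choose $x_i\in R_i$ with
$$\gamma\{y\in R_i:T(y)<T(x_i)\}\le\epsilon^2\pi .$$
This is possible by taking $T(x_i)$ equal to, or sufficiently near, the infimum of $T$ on $R_i$. Set
$$R_{i+1}=\{y\in R_i:\langle u(x_i),u(y)\rangle<-1/m\}.$$
If $R_i$ is empty, let $R_{i+1}$ be empty. By (A.5), $\gamma(R_i\setminus R_{i+1})\le\alpha+2\epsilon^2\pi$.

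The set $R_{m+1}$ is empty. Otherwise $u(x_1),\dots,u(x_{m+1})$ would have pairwise inner products below $-1/m$, and their sum would have negative squared norm (Rankin, 1955). Hence
$$\pi\le m(\alpha+2\epsilon^2\pi)+o(\alpha).$$
Letting $n\to\infty$ and then $\epsilon\to0$ proves the upper bound. The matching lower bound follows from Lemma 3.1 with $m=\lceil r\rceil$ if $r>1$, and from a single binding inequality if $r<1$. ∎

### A.3 Results for self-normalization and the bootstrap

We need Lindeberg's replacement argument with a relative error. Call $f$ *$\beta$-regular* if it is holomorphic and nonzero on $\{s\in\mathbb C^d:\|\mathrm{Im}\,s\|_\infty<1/\beta\}$, and satisfies $|\arg f(s)|\le\beta\|\mathrm{Im}\,s\|_\infty$ there.

Positive constants and the functions $e^{\beta s_j}$ are $\beta$-regular. The class increases with $\beta$. It is closed under positive linear combinations, reciprocals and real translations, and hence under composition with $\chi(u)=u/(1+u)$. If $f$ is $\beta$-regular and $q\ge1$, then $f^q$ is $q\beta$-regular.

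**Lemma A.3.** *Suppose that $L^{15}=o(n)$. Let $\xi_i$ be i.i.d. and centered, with unit variances and $E\exp\{\|\xi_1\|_\infty^2/(CL)\}\le2$. Let $Y$ be centered normal with the same covariance. Uniformly over $CL^2$-regular $f$ that are at most one on $\mathbb R^d$,*
$$Ef\Big(n^{-1/2}\sum_i\xi_i\Big)=(1+o(1))\,Ef(Y)+O(e^{-2L}).$$

*Proof.* Let $\beta=CL^2$. For real $s,h$, put $u=\beta\|h\|_\infty$. The function $\zeta\mapsto f(s+\zeta h)$ has positive real part on $|\zeta|<1/u$. By Carathéodory's coefficient inequality, its Taylor coefficient of order $l\ge1$ is at most $2f(s)u^l$ in modulus.

Consequently, the second-order Taylor remainder of $f(s+h)$ is at most $4f(s)u^3$ if $u\le1/2$. It is at most $28u^3$ if $u>1/2$, since $0<f\le1$. Also, $f(s+h)\ge f(s)/2$ if $u\le1/5$.

When $h$ is $\xi_i/\sqrt n$ or its normal counterpart, $u$ has sub-Gaussian norm $O(L^{5/2}/\sqrt n)$. Thus
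$$nEu^3=o(1),\qquad nE[u^31\{u>1/2\}]=O(ne^{-cn/L^5})=O(e^{-2L}),\qquad P(u\le1/5)\ge1/2 .$$
Let $F_i$ be the expectation of $f$ after $i$ summands have been replaced by independent normal ones. The expectation with the $i$th summand omitted is at most $4\min\{F_{i-1},F_i\}$. The first two moments match, so
$$|F_i-F_{i-1}|\le o(1/n)\min\{F_{i-1},F_i\}+O(e^{-2L}/n).$$
Iterating over $i$ gives the result. ∎

Let $S_j=\sqrt n\hat\mu_j/\sigma_j$, let $\Delta=\max_j|\hat\sigma_j/\sigma_j-1|$, and let $\hat\Sigma$ be the sample correlation matrix. Assume $H_0$ and either A.3 or A.4. Sub-Gaussian tail bounds, Bernstein's inequality and union bounds give an event $\Omega_n$ of probability $1-O(e^{-2L})$ on which
$$\max_{i,j}|Z_{ij}|\le C\sqrt L,\qquad \max\{T(S),T_n\}\le C\sqrt L,\qquad\Delta+\max_{j,l}|\hat\Sigma_{jl}-\Sigma_{jl}|\le C\sqrt{L/n}.$$
Recall that $d\le e^L$ and $e^{-L}\le\alpha/n$. We write $P^*$ for probability conditional on the data.

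**Lemma A.4.** *Assume A.1 and A.3. On $\Omega_n$, for both bootstraps, and uniformly over nonempty $J$ and $|t|\le C\sqrt L$,*
$$P^*(T_n^*(J)\ge t)=(1+o(1))\,G(t,J)+O(e^{-2L}).$$

*Proof.* The function $f_t(s)=\chi\big(\sum_{j\in J}e^{L^2(s_j-t)}\big)$ is $L^2$-regular, and
$$1\Big\{\max_{j\in J}s_j\ge t+3/L\Big\}-e^{-2L}\le f_t(s)\le1\Big\{\max_{j\in J}s_j\ge t-3/L\Big\}+e^{-2L}.$$
Let $\hat Y\sim N(0,\hat\Sigma)$, conditionally on the data. The bootstrap expectation of $f_t$ is $(1+o(1))Ef_t(\hat Y)+O(e^{-2L})$. This is immediate for MB, and follows from Lemma A.3 for EB.

Direct differentiation gives $\sum_{j,l}|\partial_{jl}f_t|\le3L^4f_t$. Interpolating linearly between $\Sigma$ and $\hat\Sigma$, and integrating by parts, we obtain
$$|\ln Ef_t(\hat Y)-\ln Ef_t(Y)|\le CL^4\sqrt{L/n}=o(1).$$
By (F4), shifting $t$ by $O(1/L)$ changes $G(t,J)$ by a factor $1+o(1)$. Applying these bounds to $f_{t\pm3/L}$ proves the lemma. ∎

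*Proof of Theorem 4.1, Part 1.* Let $m=\lfloor r\rfloor+1$.

**Step 1.** We express rejection in terms of $S$. The test does not reject if $\hat J$ is empty. Otherwise, on $\Omega_n$, rejection implies $T_n>0$ and $G(T_n,\hat J)\le\alpha'$, for a non-random $\alpha'=(1+o(1))\alpha$. For SN this follows from the union bound, with $\alpha'=\alpha$. For the bootstrap it follows from Lemma A.4, applied first at $t=0$, where $G\ge1/2>\bar\alpha$, and then at $t=T_n$.

We then have $T(S)\ge(1-\Delta)T_n$ and $J_{(1-\Delta)\kappa}(S)\subseteq\hat J$. By (F4), rejection on $\Omega_n$ implies
$$S\in\mathcal R(\alpha'e^{CL\Delta},\kappa'),\qquad\kappa'=(1-C\sqrt{L/n})\,\kappa.\tag{A.6}$$

**Step 2.** Suppose that A.4 holds. Then $S$ follows the Gaussian model exactly and is independent of $\Delta$. Because Theorem 3.1 holds for every sequence of levels, $\mathrm{Sz}(u,\kappa')\le(m+o(1))u$ uniformly in $u\in[\alpha,1/2]$. For $u>1/2$, any probability is at most $2u$. The event (A.6) therefore has probability at most
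$$(m+o(1))\,\alpha\,Ee^{CL\Delta}+2\alpha\,E\big[e^{CL\Delta}1\{e^{CL\Delta}>1/(2\bar\alpha)\}\big].$$
By concentration of the chi distribution, $L\Delta$ has sub-Gaussian norm $O(L\sqrt{\ln(2d)/n})=o(1)$. The last display is thus $(m+o(1))\alpha$.

**Step 3.** Suppose that A.3 holds. Now $L\Delta=o(1)$ on $\Omega_n$. After changing $\alpha$ and $\kappa$ by factors $1+o(1)$, it suffices to bound the probability that $S$ lies in
$$\mathcal R_0=\mathcal R(\alpha,\kappa)\cap\{T\le C\sqrt L\}.$$
Fix $\epsilon>0$ with $(1+\epsilon)^5\bar\alpha<1/2$. Let $\mathcal T$ be the set of multiples of $3/L$ in $[0,C\sqrt L+1]$. For $t\in\mathcal T$, define
$$\tilde G_t(s)=e^{-2L}+E\,\chi\Big(\sum_{j:Y_j\ge t}e^{3L(s_j+\kappa-1)}\Big).$$
The expectation is a finite mixture, so $\tilde G_t$ is $3L$-regular. It satisfies
$$G(t,J_{\kappa-2}(s))\le\tilde G_t(s)\le G(t,J_\kappa(s))+2e^{-2L}.$$
Next, define
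$$U_t(s)=\sum_je^{L^2(s_j-t)+6L},\qquad V_t(s)=\Big(\frac{(1+\epsilon)^2\alpha}{\tilde G_t(s)}\Big)^{3L/\ln(1+\epsilon)},\qquad f=\chi\Big(\sum_{t\in\mathcal T}\frac1{U_t^{-1}+V_t^{-1}}\Big).$$
The function $f$ is $CL^2$-regular, with $C$ depending on $\epsilon$.

If $s\in\mathcal R_0$, choose $t\in\mathcal T$ with $T(s)\le t<T(s)+3/L$. Then $\tilde G_t(s)\le(1+\epsilon)\alpha$, and both $U_t(s)$ and $V_t(s)$ are at least $e^{3L}$. Hence $f(s)\ge1-2e^{-3L}$.

For an upper bound on $f$, suppose that every $t\in\mathcal T$ satisfies $T(s)\le t-9/L$ or $\tilde G_t(s)\ge(1+\epsilon)^3\alpha$. Then $f(s)\le|\mathcal T|e^{-2L}=o(\alpha)$. If instead some $t$ violates both inequalities, (F4) gives
$$G(T(s),J_{\kappa-2}(s))\le(1+\epsilon)^4\alpha<1/2 .$$
Here $J_{\kappa-2}(s)$ is nonempty because $T(s)>-9/L$, and so this inequality also forces $T(s)>0$. We have shown that
$$1_{\mathcal R_0}-o(\alpha)\le f\le1_{\mathcal R((1+\epsilon)^4\alpha,\ \kappa-2)}+o(\alpha).$$
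Apply Lemma A.3 to $f(\cdot-a)$, with $a_j=-\sqrt n\mu_j/\sigma_j$, and then apply Theorem 3.1. This yields $P(S\in\mathcal R_0)\le(m+o(1))(1+\epsilon)^4\alpha$. Since $\epsilon$ is arbitrary, Part 1 follows. ∎

*Proof of Theorem 4.1, Part 2.* On $\Omega_n$, the critical value of a singleton is at most $z_{\alpha'}$, for a non-random $\alpha'=(1-o(1))\alpha$. For the bootstrap, this follows from Lemma A.4. For SN, the critical value is $z+O(z^3/n)$, and $z^4=O(L^2)=o(n)$.

Choose $\epsilon_n\to0$ such that $P(\Delta\le\epsilon_n/L)\to1$. On $\Omega_n\cap\{\Delta\le\epsilon_n/L\}$, the test rejects if, for some $j$,
$$S_j>(1+\epsilon_n/L)z_{\alpha'}\qquad\text{and}\qquad S_l<-(1+\epsilon_n/L)\kappa\quad\text{for all }l\ne j .$$
The first threshold has normal tail probability $(1-o(1))\alpha$. If $m\ge2$, then $r>m-1$, and Lemma 3.1 shows that the displayed event has probability at least $(m-o(1))\alpha$. The same bound is immediate if $m=1$. The result follows because $S$ and $\Delta$ are independent and $P(\Omega_n^c)=o(\alpha)$. ∎

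*Proof of Theorem 4.2.* By (F2), $\bar\Phi(z+1/\kappa)\le\alpha e^{-z/\kappa}\le\alpha^*$. Thus $z\le z_{\alpha^*}\le z+1/\kappa$, and the assumptions hold at level $\alpha^*$ with the same $r$. Theorem 4.1 bounds the limit superior by $(\lfloor r\rfloor+1)/(1+r)\le1$. Finally, if $G(c,J)=\alpha$, then (F1) gives $G(c+1/\kappa,J)\le\bar\Phi(z+1/\kappa)\le\alpha^*$. ∎
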